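\documentclass[aps,pre,onecolumn,notitlepage,11pt]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\gen}{\mathcal L}
\newcommand{\nb}{\mathcal N}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Epidemics over Adaptive Networks: A Threshold Bound That Is Exact to Second Order on Random Regular Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the adaptive susceptible-infected-susceptible (ASIS) model, in which the edges of an infected node are cut at random and later restored. We derive an extinction condition that strictly improves the decay bound of Ogura and Preciado on every connected network with at least three nodes, for arbitrary heterogeneous rates. The condition accounts for the fact that a reinfected node still lacks some of the edges it cut earlier. We also prove a converse for expanders with large comparable degrees, few triangles, and bounded heterogeneity: if the condition fails by a small margin on a vector with comparable entries, a macroscopic infection survives for an exponentially long time. For homogeneous rates, with fixed recovery, cutting, and reconnecting rates, these results locate the threshold of random $d$-regular graphs of large degree at $\beta/\delta=(1+\omega)/(d-\kappa)+O(d^{-3})$. Here $\omega$ is the effective cutting rate and $\kappa\in[1,2)$ is an explicit rational function of the rates. The extinction half holds on every connected network of large spectral radius, with that radius in place of $d$. The earlier bound corresponds to $\kappa=0$, and the pair-level version of our condition also gives too small a constant whenever the network adapts.
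\end{abstract}

\maketitle

\section{Introduction}

A contact network shapes the course of an epidemic, and the epidemic in turn reshapes the network, because people suspend their contacts with those who are ill. Gross et al.~\cite{Gross} modeled this feedback by rewiring edges. In the adaptive susceptible-infected-susceptible (ASIS) model of Guo et al.~\cite{Guo}, the edges of a fixed contact graph are instead removed temporarily. Models of both kinds are usually analyzed by moment closure, which does not come with error bounds.

Ogura and Preciado~\cite{OP} proved a spectral extinction condition for the ASIS model over an arbitrary graph with heterogeneous rates. For homogeneous rates it reads $\beta/\delta<(1+\omega)/\rho$, where $\rho$ is the spectral radius of the graph and $\omega$ measures the strength of adaptation. They examined its tightness by simulation. To our knowledge it remains the best published condition for this model on general networks.

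More is known for static networks. The classical condition $\beta/\delta<1/\rho$~\cite{Ganesh} has been sharpened using second moments~\cite{OP2} and, by Masuda, Preciado, and Ogura~\cite{MPO}, using the non-backtracking matrix. On $d$-regular graphs the latter bound is $1/(d-1)$, which is also the prediction of the pair approximation~\cite{Mata}. Cantwell and Moore~\cite{CM} refined that approximation, without rigorous bounds, by letting nodes remember when they last recovered. For adaptive networks, survival is harder to prove because the usual monotone coupling is unavailable. Phase transitions have been established for related models~\cite{CSW,FMO,HW}. In particular, Heeszel and Wascher~\cite{HW} locate the threshold of the contact process with avoidance on high-dimensional lattices up to a constant factor. For the SIRS process, which presents the same difficulty, Friedrich et al.~\cite{Friedrich} find the threshold on expanders to leading order.

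In this paper, we give an extinction condition for the heterogeneous ASIS model that strictly improves the one in~\cite{OP} on every connected network with at least three nodes (Theorem~\ref{thm:ext}). It follows each edge jointly with an adjacent edge, and so records the cuts that a node carries from one infection to the next. We then prove a converse on expanders, under bounds on the heterogeneity and on the number of triangles (Theorem~\ref{thm:surv}). For homogeneous rates on random $d$-regular graphs with $d$ large, the two results determine the threshold with relative error $O(d^{-2})$ (Theorem~\ref{thm:second}). On these graphs the bound of~\cite{OP} has relative error of exact order $1/d$. When the cutting rate is positive, so does the pair-level bound that forgets earlier cuts.

\section{Heterogeneous ASIS Model}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $n\ge3$ nodes, with adjacency matrix $A$ and spectral radius $\rho$. Node $i$ has neighborhood $\nb_i$ and degree $d_i$ in $\mathcal G$. We write $x_i=1$ if $i$ is infected and $x_i=0$ otherwise. For $\{i,j\}\in\mathcal E$, we write $a_{ij}=a_{ji}=1$ if the edge is present and $a_{ij}=0$ if it is cut. The model of~\cite{OP} is the Markov process with transitions
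\begin{align*}
x_i&:1\to0\ \text{ at rate }\delta_i, & x_i&:0\to1\ \text{ at rate }\beta_i\textstyle\sum_{j\in\nb_i}a_{ij}x_j,\\
a_{ij}&:1\to0\ \text{ at rate }\phi_{ij}x_i+\phi_{ji}x_j, & a_{ij}&:0\to1\ \text{ at rate }\psi_{ij}.
\end{align*}
The infection rates $\beta_i$, recovery rates $\delta_i$, and reconnecting rates $\psi_{ij}=\psi_{ji}$ are positive, and the cutting rates $\phi_{ij}$ are nonnegative. The initial state is deterministic and may contain cut edges. We denote the generator by $\gen$, the number of infected nodes by $X=\sum_ix_i$, and the rate at which $j$ infects $i$ by
\[
r_{ji}=\beta_ia_{ij}x_j(1-x_i).
\]

Let $M$ be the coefficient matrix of the linear system
\begin{equation}\label{eq:M}
\dot p_i=-\delta_ip_i+\beta_i\sum_{k\in\nb_i}q_{ki},\qquad
\dot q_{ij}=\psi_{ij}p_i-(\delta_i+\phi_{ij}+\psi_{ij})q_{ij}+\beta_i\sum_{k\in\nb_i}q_{ki},
\end{equation}
and let $\lmax$ denote the largest real part of an eigenvalue. It is shown in~\cite{OP} that $M$ is irreducible and that \eqref{eq:M} dominates the moments $E[x_i]$ and $E[a_{ij}x_i]$. Hence $E[X(t)]=O(e^{\lmax(M)t})$. For homogeneous rates $\beta,\delta,\phi,\psi$, the condition $\lmax(M)<0$ becomes
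\begin{equation}\label{eq:old}
\frac\beta\delta<\frac{1+\omega}{\rho},\qquad \omega=\frac{\phi}{\delta+\psi}.
\end{equation}

The extinction time $\tau=\inf\{t:X(t)=0\}$ is almost surely finite, so we distinguish the two phases by its dependence on $n$. We say that the infection \emph{dies out fast} if $E[\tau]\le C\log n$ from every initial state. We say that it \emph{persists} if, for each $\xi>0$, there is $c>0$ such that
\[
\Pr(\tau\le e^{cn})\le c^{-1}e^{-cn}\quad\text{from every initial state with }X\ge\xi n.
\]
Each result below specifies the parameters on which $C$ or $c$ depends.

\section{Epidemic Thresholds}

In this section, we build a Lyapunov function from small subsystems that can be solved exactly. A \emph{wedge} is an ordered triple $(j,i,k)$ in which $j$ and $k$ are distinct neighbors of $i$. Its \emph{local chain} has state $(x_i,x_j,a,b)\in\{0,1\}^4$, where $a$ stands for $a_{ij}$ and $b$ for $a_{ik}$. The variables $(x_i,x_j,a)$ follow the ASIS model on the single edge $\{i,j\}$. The edge $b$ transmits nothing, is cut at rate $\phi_{ik}x_i$, and reconnects at rate $\psi_{ik}$. Let $\gen_{jik}$ be the generator of this chain.

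We call a real number $s$ \emph{admissible} if $E\int_0^\infty e^{-st}(x_i+x_j)\,dt<\infty$ in every local chain and from every state. Equivalently, for every edge, $s$ exceeds the leading eigenvalue of the single-edge generator restricted to the six states with $x_i+x_j>0$. The admissible numbers form an open half-line containing $0$, and they satisfy $s+\delta_i>0$. For admissible $s$, put
\[
\theta_{ij}=\frac{\psi_{ij}}{\psi_{ij}+\delta_i+s},\qquad
\Lambda_{ij}=\delta_i+s+\phi_{ij}(1-\theta_{ij}),\qquad
\pi_{ij}=\frac{\beta_j}{\beta_j+\Lambda_{ij}}.
\]
To interpret these numbers, suppose that only $i$ is infected, and discount an event at time $t$ by $e^{-st}$. By first-step analysis, $\theta_{ij}$ is the discounted probability that a cut edge $\{i,j\}$ returns before $i$ recovers. Likewise, $\pi_{ij}$ is the discounted probability that $i$ infects $j$ before recovering, when the edge is initially present.

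To each wedge we attach the weight
\[
\eta_{jik}=\begin{cases}\theta_{ik},&\delta_j\ge\delta_i,\\ \max\{\theta_{ik},\pi_{ji}\},&\delta_j<\delta_i,\end{cases}
\]
which lies in $(0,1)$. As a function of the initial state of the local chain, define
\begin{equation}\label{eq:h}
h_{jik}=E\sum_{t:\ j\text{ infects }i\text{ at time }t}e^{-st}\,\eta_{jik}^{\,1-b(t)}.
\end{equation}
Thus an infection of $i$ counts for less if the onward edge $\{i,k\}$ is cut at that moment. The function $h_{jik}$ vanishes when $x_i=x_j=0$. On the other twelve states it is positive, and it is the unique solution of the linear system
\begin{equation}\label{eq:poisson}
(s-\gen_{jik})h_{jik}=r_{ji}\,\eta_{jik}^{\,1-b}.
\end{equation}
Let $U_{jik}(a,b)$, $V_{jik}(a,b)$, and $W_{jik}(a,b)$ be its values when only $j$, only $i$, and both nodes are infected, respectively. Set
\[
P_{jik}=U_{jik}(1,1),\qquad Q_{jik}=V_{jik}(1,1).
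\]
We define a nonnegative matrix $K(s)$, indexed by the ordered pairs of adjacent nodes, by
\begin{equation}\label{eq:K}
(K(s)m)_{ij}=\sum_{k\in\nb_j\setminus\{i\}}P_{ijk}\,m_{jk}+\sum_{k\in\nb_i\setminus\{j\}}Q_{jik}\,m_{ik}.
\end{equation}
It has dimension $2|\mathcal E|$ and is computed by solving one $12\times12$ system per wedge. Its entries are continuous and nonincreasing in $s$. Replacing every $\eta_{jik}$ by $1$ gives a \emph{pair-level} matrix $\bar K(s)\ge K(s)$, which involves single edges only.

The following lemma takes the place of a monotone coupling. It is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
For every wedge and every admissible $s$, the function $h_{jik}$ is nondecreasing in $b$, and
\[
U_{jik}\le\theta_{ji}^{1-a}P_{jik},\qquad V_{jik}\le\theta_{ij}^{1-a}Q_{jik},\qquad W_{jik}\le U_{jik}+V_{jik}.
\]
\end{lemma}

\begin{theorem}\label{thm:ext}
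Consider the heterogeneous ASIS model on a connected graph with $n\ge3$.

(a) Let $s$ be admissible and let $m$ be a positive vector with $K(s)m\le m$. Then
\[
E[X(t)]\le\frac{2e^{st}}{h_*m_*}\sum_ix_i(0)\sum_{j\in\nb_i}m_{ij},
\]
where $m_*$ is the smallest entry of $m$ and $h_*$ is the smallest positive value of the functions $h_{jik}$.

(b) Such a vector exists for some admissible $s<\lmax(M)$.
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:compare}. For (a), evaluate each $h_{jik}$ at the coordinates $(x_i,x_j,a_{ij},a_{ik})$ of the full process, and define
\begin{equation}\label{eq:F}
F=\sum_{(j,i,k)}m_{ik}h_{jik}=\sum_{\{i,j\}\in\mathcal E}f_{ij},\qquad
f_{ij}=\sum_{k\in\nb_j\setminus\{i\}}m_{jk}h_{ijk}+\sum_{k\in\nb_i\setminus\{j\}}m_{ik}h_{jik}.
\end{equation}
Write $\nabla_i$ for the value at $x_i=1$ minus the value at $x_i=0$, and define $\nabla_b$ in the same way. The increment $\nabla_ih_{ijk}$ equals $U_{ijk}$ or $W_{ijk}-V_{ijk}$, according to the value of $x_j$. Similarly, $\nabla_ih_{jik}$ equals $V_{jik}$ or $W_{jik}-U_{jik}$. By Lemma~\ref{lem:local}, in every state,
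\begin{equation}\label{eq:incr}
\nabla_if_{ij}\le\theta_{ij}^{1-a_{ij}}(K(s)m)_{ij}\le\theta_{ij}^{1-a_{ij}}m_{ij}.
\end{equation}

The only transitions that affect $h_{jik}$ and are absent from its local chain are infections of $i$ or $j$ by a third node, and cuts of $\{i,k\}$ caused by $k$. Therefore \eqref{eq:poisson} gives the following identity, valid for any vector $m$:
\begin{equation}\label{eq:drift}
\gen F=sF+\sum_{(l,i,j)}r_{li}\Bigl(\nabla_if_{ij}-\eta_{lij}^{1-a_{ij}}m_{ij}\Bigr)-\sum_{(j,i,k)}\phi_{ki}x_ka_{ik}\,m_{ik}\nabla_bh_{jik}.
\end{equation}
Both sums run over wedges. The first is nonpositive by \eqref{eq:incr}, since $\eta_{lij}\ge\theta_{ij}$. The second is nonnegative by Lemma~\ref{lem:local}. Hence $E[F(t)]\le e^{st}F(0)$.

We have $F=0$ when no node is infected. Adding the initially infected nodes one at a time and using \eqref{eq:incr} gives $F(0)\le\sum_ix_i(0)\sum_jm_{ij}$. Finally, every edge is adjacent to another edge, so $f_{ij}\ge h_*m_*$ whenever $i$ or $j$ is infected. There are at least $X/2$ such edges, and so $F\ge h_*m_*X/2$.
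\end{proof}

Our extinction condition is therefore
\begin{equation}\label{eq:new}
\lmax(K(0))<1.
\end{equation}
Indeed, \eqref{eq:new} implies $\lmax(K(s))<1$ for some admissible $s<0$, and the theorem applies with $m=(I-K(s))^{-1}\one$. By Appendix~\ref{app:compare}, \eqref{eq:new} holds whenever $\lmax(M)\le0$.

For homogeneous rates, $P_{jik}=P$ and $Q_{jik}=Q$ do not depend on the wedge. Let $R$ be the value of $P+Q$ at $s=0$, and let
\[
T=\frac{\beta}{\delta(1+\omega)},
\]
so that \eqref{eq:old} reads $T\rho<1$. In Appendix~\ref{app:homo} we show that
\begin{equation}\label{eq:R}
R\le\frac{T}{1+\nu T}\quad\text{for all }\beta,\qquad \frac1R=\frac1T+\nu+\mu+O(T)\quad\text{as }\beta\to0,
\end{equation}
with $\delta,\phi,\psi$ fixed. The constants are
\begin{equation}\label{eq:numu}
\nu=\frac{2\delta\phi}{(\delta+\psi)(2\delta+2\phi+\psi)},\qquad
\mu=\frac{\delta^2(1+\omega)\,[\psi c_1+(\delta+\psi)c_2]}{(\delta+\psi)^2(\delta+\phi+2\psi)},
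\end{equation}
where
\begin{equation}\label{eq:c}
\begin{gathered}
c_0=\frac{\phi(\delta+2\psi)}{(\delta+\psi)(\delta+2\phi+2\psi)},\qquad
c_1=\frac{\delta c_0+\phi}{2\delta+\phi+\psi},\\
c_2=\frac{1}{2\delta+3\phi+2\psi}\Bigl(\delta c_0+\psi c_1+\frac{\phi(2\delta+\psi)}{2\delta+2\phi+\psi}\Bigr).
\end{gathered}
\end{equation}
The term $\nu$ comes from cuts of the transmitting edge, and $\mu$ comes from cuts of the onward edge. We set
\begin{equation}\label{eq:kappa}
\kappa=1+\nu+\mu\in[1,2).
\end{equation}
The same appendix proves a criterion that depends on the graph only through $\rho$.

\begin{corollary}\label{cor:homo}
Suppose that the rates are homogeneous and $\rho\ge2$. If $(\rho-1)R<1$, then the infection dies out fast, with a constant depending only on the rates and $\rho$. In particular, it does so if
\begin{equation}\label{eq:closed}
\frac\beta\delta<\frac{1+\omega}{\rho-1-\nu}.
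\end{equation}
\end{corollary}

The assumption $\rho\ge2$ holds as soon as the graph has a cycle or a node of degree at least four. On regular graphs, \eqref{eq:closed} is exactly the pair-level condition $\lmax(\bar K(0))<1$. For $\phi=0$, the matrix $K(0)=\bar K(0)$ is that of the linearized pair approximation~\cite[Eq.~(14)]{CM}, and on regular graphs we recover the bound of~\cite{MPO}.

On graphs with hubs, the gain of \eqref{eq:new} over \eqref{eq:old} can be arbitrarily large. For the star on $n$ nodes, \eqref{eq:K} gives $\lmax(K(0))=(n-2)Q$, and $Q\le(1-\nu)T^2/2$ by Appendix~\ref{app:homo}. Since $\rho=\sqrt{n-1}$, the range of $\beta$ is enlarged by a factor of at least $\sqrt{2/(1-\nu)}$. This factor diverges as $\psi/\delta\to0$ and $\phi/\delta\to\infty$.

\section{Tightness of the Lower Bound}

We next show that the infection persists on expanders when \eqref{eq:new} fails by a small margin. For numbers $L\ge1$ and $d$, we assume that
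\begin{equation}\label{eq:H1}
d/L\le d_i\le d,\qquad \delta_i,\ \psi_{ij},\ d\beta_i\in[1/L,L],\qquad \phi_{ij}\le L.
\end{equation}
Put $\bar A=A/d$. For numbers $\epsilon\ge d^{-2}$ and $\alpha\in(0,1]$, we also assume that
\begin{equation}\label{eq:H2}
\begin{gathered}
(\bar A^3)_{ii}\le\epsilon\quad\text{for all }i,\\
\|\bar A^2y\|_2^2\le\epsilon\|y\|_1\quad\text{for all }y\in[0,1]^n\text{ with }\|y\|_1\le\alpha n.
\end{gathered}
\end{equation}
The first line limits the number of triangles, and the second requires small sets to expand.

\begin{theorem}\label{thm:surv}
For every $L\ge1$ there are $C_0,\epsilon_0>0$ with the following property. Assume \eqref{eq:H1} and \eqref{eq:H2} with $d^{-2}\le\epsilon\le\epsilon_0$. If a vector $m$ with entries in $[1/d,L/d]$ satisfies
\begin{equation}\label{eq:super}
K(0)m\ge(1+C_0\epsilon)m,
\end{equation}
then the infection persists, with a constant depending only on $L$, $\epsilon$, $\alpha$, and $\xi$.
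\end{theorem}

The proof, in Appendix~\ref{app:surv}, shows that the terms discarded from \eqref{eq:drift} cost only $O(\epsilon)$ in the growth rate. Under \eqref{eq:H1} and \eqref{eq:H2} with $\epsilon\le\epsilon_0$, if the entries of a Perron vector of $K(0)$ lie within a factor $L$ of each other, the only case left undecided is $1\le\lmax(K(0))<1+C_0\epsilon$.

For homogeneous rates on a regular graph, the Perron vector is constant, and good expanders allow $\epsilon=O(d^{-2})$. This leads to the following result, proved in Appendix~\ref{app:second}.

\begin{theorem}\label{thm:second}
Let the rates be homogeneous, fix $\delta,\psi>0$ and $\phi\ge0$, and define $\kappa$ by \eqref{eq:kappa}. There are $C$ and $d_0$, depending only on $\delta,\phi,\psi$, such that the following statements hold.

(a) On every connected graph with $\rho\ge d_0$, the infection dies out fast if
\[
\frac\beta\delta\le\frac{1+\omega}{\rho-\kappa}-\frac{C}{\rho^3}.
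\]

(b) Let the graph be $d$-regular with $d\ge d_0$. Suppose that every eigenvalue of $A$ except the largest has modulus at most $3\sqrt d$, and that every node lies in at most $d$ triangles. Then the infection persists if
\[
\frac\beta\delta\ge\frac{1+\omega}{d-\kappa}+\frac{C}{d^3}.
\]
The constants in the conclusions depend only on the rates and $\rho$ in (a), and on the rates, $d$, and $\xi$ in (b).
\end{theorem}

For fixed $d$, a uniformly random $d$-regular graph meets the assumptions of (b) with probability tending to one as $n\to\infty$. Indeed, by Friedman's theorem~\cite{Friedman}, with probability tending to one all its nontrivial eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$. Also, the expected number of pairs of triangles that share a node is $O(1/n)$~\cite{Wormald}. The transition on these graphs therefore takes place at
\begin{equation}\label{eq:expansion}
\frac\beta\delta=(1+\omega)\Bigl(\frac1d+\frac{\kappa}{d^2}+O(d^{-3})\Bigr).
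\end{equation}
In particular, no larger constant can replace $\kappa$ in (a).

The coefficient of $d^{-2}$ in \eqref{eq:expansion} separates the three bounds. Condition \eqref{eq:old} gives $0$, the pair-level condition gives $1+\nu$, and the true value is $1+\nu+\mu$, where $\mu>0$ whenever $\phi>0$. For $\delta=\phi=\psi$, these values are $0$, $6/5$, and $1617/1280$. For $\phi=0$, \eqref{eq:expansion} becomes $1/(d-1)+O(d^{-3})$. This agrees with the order of the correction conjectured in~\cite{CM}, although we do not show that the $d^{-3}$ term is nonzero.

\section{Conclusion}

Following each edge together with an adjacent edge yields an extinction condition for the heterogeneous ASIS model that strictly improves the decay bound of~\cite{OP} on every connected network with at least three nodes. On expanders satisfying the assumptions of Theorem~\ref{thm:surv}, a slight violation of the condition already produces exponentially long survival. For homogeneous rates, this determines the first two terms of the threshold on random regular graphs of large degree. The behavior inside the remaining window of width $O(d^{-3})$ is left open, as is a converse for networks with strongly unequal degrees.

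\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

We omit the subscript $jik$. The evolution of $(x_i,x_j,a)$ does not depend on $b$, and two copies of $b$ driven by the same cutting and reconnecting clocks remain ordered. Since every weight $\eta^{1-b}$ lies in $[\eta,1]$,
\begin{equation}\label{eq:ratio}
\eta\,h|_{b=1}\le h|_{b=0}\le h|_{b=1}.
\end{equation}
If only $j$ is infected and $a=0$, nothing is counted unless the edge returns before $j$ recovers. With \eqref{eq:ratio}, this gives $U\le\theta_{ji}^{1-a}P$. The bound on $V$ follows in the same way.

We next prove that
\begin{equation}\label{eq:gain}
V(1,b)\le W(1,b),\qquad U(1,b)\le\eta^{1-b}+W(1,b).
\end{equation}
Let $\sigma$ be the time of the first transmission, and let $g(b)$ denote the right side of the inequality under consideration. In both cases the left side equals $E[e^{-s\sigma}g(b(\sigma));\sigma<\infty]$, and $\eta g(1)\le g(0)\le g(1)$ by \eqref{eq:ratio}.

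For the first inequality, $\eta\ge\theta_{ik}$ gives
\begin{equation}\label{eq:excessive}
\psi_{ik}\bigl(g(1)-g(0)\bigr)\le(\delta_i+s)g(0).
\end{equation}
Cuts cannot increase $g(b)$, so $e^{-st}x_i(t)g(b(t))$ stopped at $\sigma$ is a nonnegative supermartingale. Optional stopping proves the inequality. For the second inequality, suppose first that $\delta_j\ge\delta_i$. Then \eqref{eq:excessive} also holds with $\delta_j$ in place of $\delta_i$, and the same argument applies to $e^{-st}x_j(t)g(b(t))$. If $\delta_j<\delta_i$, then $U(1,b)\le\pi_{ji}g(1)\le\eta g(1)\le g(b)$.

Let $G_j$, $G_i$, and $G_{ij}$ be the generators of $(a,b)$ when the infected set is frozen at $\{j\}$, $\{i\}$, and $\{i,j\}$. Equation \eqref{eq:poisson} reads
\begin{equation}\label{eq:UVW}
\begin{aligned}
(s+\delta_j-G_j)U&=\beta_ia(\eta^{1-b}+W-U),\\
(s+\delta_i-G_i)V&=\beta_ja(W-V),\\
(s+\delta_i+\delta_j-G_{ij})W&=\delta_iU+\delta_jV.
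\end{aligned}
\end{equation}
By \eqref{eq:gain}, each of the first two right sides is $a$ times a nonnegative function of $b$. Under a frozen generator, $a$ and $b$ are independent two-state chains, and $E[a(t)]$ is nondecreasing in $a(0)$. Writing the resolvents as time integrals shows that $U$ and $V$ are nondecreasing in $a$. They are also nondecreasing in $b$, by \eqref{eq:ratio}.

The generator $G_{ij}$ differs from $G_j$ and $G_i$ only by additional cuts. Hence $G_{ij}U\le G_jU$ and $G_{ij}V\le G_iV$, and
\[
(s+\delta_i+\delta_j-G_{ij})(U+V)\ge\delta_iU+\delta_jV.
\]
The operator on the left has a nonnegative inverse, so comparison with the last line of \eqref{eq:UVW} gives $W\le U+V$.

\section{Comparison with $M$}\label{app:compare}

We prove Theorem~\ref{thm:ext}(b). Put $s=\lmax(M)$. The matrix $M$ is irreducible with nonnegative off-diagonal entries, so it has a positive left eigenvector $(y_i,y_{ij})$ for $s$. With $v_i=y_i+\sum_jy_{ij}$, the eigenvector equations are
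\[
(\delta_i+s)y_i=\sum_{j\in\nb_i}\psi_{ij}y_{ij},\qquad(\delta_i+s+\phi_{ij}+\psi_{ij})y_{ij}=\beta_jv_j.
\]
In particular $\delta_i+s>0$, so $\theta_{ij}$ and $\Lambda_{ij}$ are defined. For $m_{ij}=y_{ij}/(1-\theta_{ij})$, these equations become $\sum_jm_{ij}=v_i$ and $\Lambda_{ij}m_{ij}=\beta_jv_j$.

Let $\gen_0$ be the generator of the model on the single edge $\{i,j\}$. Checking the cases $a=0$ and $a=1$ gives
\[
(s-\gen_0)\bigl(x_i\theta_{ij}^{1-a}\bigr)=\Lambda_{ij}ax_i+\phi_{ji}(1-\theta_{ij})ax_ix_j-r_{ji}.
\]
Therefore $g=m_{ij}x_i\theta_{ij}^{1-a}+m_{ji}x_j\theta_{ji}^{1-a}$ satisfies
\begin{equation}\label{eq:supersol}
(s-\gen_0)g\ge(v_j-m_{ji})r_{ij}+(v_i-m_{ij})r_{ji}+(\beta_iv_i+\beta_jv_j)ax_ix_j.
\end{equation}
On the six states with $x_i+x_j>0$, the function $g$ is positive and the right side is nonnegative. The right side is positive at $x_i=x_j=a=1$, which can be reached from all six states. By Perron--Frobenius theory, $\gen_0$ restricted to these states has leading eigenvalue less than $s$. Thus $s$ is admissible.

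Apply $(s-\gen_0)^{-1}$ to \eqref{eq:supersol} and evaluate at $(x_i,x_j,a)=(1,0,1)$. The left side gives $m_{ij}$. The first two terms on the right give $(\bar K(s)m)_{ij}$, and the third gives a positive number. Hence $K(s)m\le\bar K(s)m<m$ in every entry, and $\lmax(K(s))<1$. By continuity, $\lmax(K(s'))<1$ for some admissible $s'<s$. The vector $(I-K(s'))^{-1}\one$ is then as required.

\section{Derivation of \eqref{eq:R} and Corollary~\ref{cor:homo}}\label{app:homo}

\emph{The inequality in \eqref{eq:R}.} At $s=0$ we have $\eta=\theta=\psi/(\delta+\psi)$ and $\pi=T/(1+T)$. Conditioning on the first transmission gives
\begin{equation}\label{eq:PQ}
P=\pi\bigl(1+W(1,1)\bigr),\qquad Q\le\pi W(1,1).
\end{equation}
After a transmission, the first recovery occurs at rate $2\delta$, and at that moment the edge $\{i,j\}$ is cut with probability $2\phi/(2\delta+2\phi+\psi)$. The mean of $\theta^{1-a}$ at that moment is thus $1-\nu$. A further transmission occurs with probability $\pi(1-\nu)$, and its two directions are equally likely. The entries of $\bar K(0)$ are therefore
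\[
\bar Q=\frac{\pi^2(1-\nu)}{2(1-\pi(1-\nu))}\le\frac{(1-\nu)T^2}{2},\qquad \bar P=\pi+\bar Q.
\]
It follows that $R\le\bar P+\bar Q=T/(1+\nu T)$.

\emph{The expansion in \eqref{eq:R}.} As $\beta\to0$, we have $U,W=O(\beta)$ and $V=O(\beta^2)$. We repeatedly use the fact that, for a chain with generator $G$ observed at an independent exponential time of rate $\lambda$, the mean of $Gg$ is $\lambda$ times the change in the mean of $g$.

Under $G_j$, the mean of $1-b$ decays as $e^{-\psi t}$, and $(\lambda-G_j)^{-1}a=(\psi+\lambda a)/(\lambda(\lambda+\phi+\psi))$. The first line of \eqref{eq:UVW} gives $U=U_1+O(\beta^2)$, where
\[
U_1=\beta(\delta-G_j)^{-1}\bigl[a\theta^{1-b}\bigr]
=T\theta^{1-a}-\beta(1-\theta)(1-b)\frac{\psi+(\delta+\psi)a}{(\delta+\psi)(\delta+\phi+2\psi)}.
\]

Next run $G_i$ from $(1,1)$ for an exponential time of rate $\delta$. At that time,
\[
E[a]=\frac{\delta+\psi}{\delta+\phi+\psi},\quad E[1-b]=\frac{\phi}{\delta+\phi+\psi},\quad
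E[a(1-b)]=\frac{\psi E[1-b]+\phi E[a]}{\delta+2\phi+2\psi}=c_0E[a].
\]
Since $\beta E[a]/\delta=T$, the second line of \eqref{eq:UVW} gives
\[
Q=T\bigl[(1-c_0)W(1,1)+c_0W(1,0)\bigr]+O(\beta^3).
\]
Adding $P$ from \eqref{eq:PQ} and using the third line of \eqref{eq:UVW}, we obtain
\[
R=T-T^2+T\,E'[U_1]+O(\beta^3).
\]
Here $E'$ refers to $G_{ij}$, run for an exponential time of rate $2\delta$, from $a=1$ and with $b=0$ with probability $c_0/2$. We have
\begin{gather*}
G_{ij}a=\psi-(2\phi+\psi)a,\qquad G_{ij}(1-b)=\phi-(\phi+\psi)(1-b),\\
G_{ij}[a(1-b)]=\psi(1-b)+\phi a-(3\phi+2\psi)a(1-b).
\end{gather*}
Hence $E'[a]=(2\delta+\psi)/(2\delta+2\phi+\psi)$, $E'[1-b]=c_1$, and $E'[a(1-b)]=c_2$. This gives $E'[U_1]=T(1-\nu-\mu)$, and so $R=T-(\nu+\mu)T^2+O(T^3)$, as claimed. Since $U_1>0$, it also shows that $\kappa<2$.

\emph{Proof of Corollary~\ref{cor:homo}.} We use a reduction of Ihara--Bass type, as in~\cite[Appendix~A]{CM}. Put
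\[
g_+=\frac{P+Q}{1+P+Q},\qquad g_-=\frac{P-Q}{1-(P-Q)}.
\]
At $s=0$, the hypothesis and \eqref{eq:PQ} give $\pi\le P-Q\le R<1$ and $g_+\rho<1$. Also $g_+<R\le T=\pi/(1-\pi)\le g_-$. By continuity, we may fix an admissible $s<0$, depending only on the rates and $\rho$, at which $0<g_+<g_-$ and $g_+\rho<1$.

Let $D$ be the diagonal matrix of degrees, and put
\[
B=g_+A-\tfrac12(g_--g_+)(D-A).
\]
This symmetric matrix has nonnegative off-diagonal entries. Since $D-A$ is positive semidefinite, $\lmax(B)\le g_+\rho<1$. Thus $v=(I-B)^{-1}\one$ is positive and $\sum_iv_i\le n/(1-g_+\rho)$. Define
\[
m_{ij}=\tfrac12g_+(v_i+v_j)+\tfrac12g_-(v_j-v_i).
\]
Then $\sum_jm_{ij}=(Bv)_i=v_i-1$. Comparing the parts that are symmetric and antisymmetric in $i,j$ shows that
\begin{equation}\label{eq:cavity}
m_{ij}=P(v_j-m_{ji})+Q(v_i-m_{ij}).
\end{equation}
Equivalently, $m=K(s)m+(P+Q)\one$.

Suppose that some $m_{ij}$ is negative, and choose such a pair with $v_i$ minimal. The definition of $m_{ij}$ gives $v_j<v_i$. By \eqref{eq:cavity}, $1+\sum_{k\ne i}m_{jk}=v_j-m_{ji}<0$. Then some $m_{jk}$ is negative, contrary to the choice of the pair. Hence $m\ge0$, and therefore $m\ge(P+Q)\one$.

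Theorem~\ref{thm:ext} now gives $\Pr(\tau>t)\le E[X(t)]\le Cne^{st}$, with $C$ depending only on the rates and $\rho$. Integrating $\min\{1,Cne^{st}\}$ proves fast extinction. Finally, \eqref{eq:closed} implies $(\rho-1)R<1$ by the inequality in \eqref{eq:R}.

\section{Proof of Theorem~\ref{thm:surv}}\label{app:surv}

We add correction terms to $F$ so that it grows whenever infected nodes and cut edges are both scarce. Correcting the number of infected nodes for clustering goes back at least to Pemantle~\cite{Pemantle}, and our penalty for cut edges is analogous to the penalty for immune nodes in~\cite{Friedrich}. A separate argument shows that the infection outlasts the cuts left by a large outbreak.

In Steps 1--4, $c$, $C$, and $C_1,C_2,\dots$ denote positive constants depending only on $L$. We take $\epsilon_0$ small in terms of $L$, which makes $d\ge\epsilon_0^{-1/2}$ large. Define
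\begin{gather*}
u_j=\frac1d\sum_{k\in\nb_j}(1-a_{jk}),\qquad Y=\sum_ju_j,\qquad z_j=x_j+\frac{u_j}{2L^2},\\
\Gamma_k=\sum_{l\ne j}(\bar A^k)_{lj}\,x_lz_j\qquad(k=1,2,3).
\end{gather*}
We call a state \emph{sparse} if $X\le\alpha n$ and $Y\le\alpha n$.

\emph{Step 1: Local estimates.} Let $s\in[0,1]$. Since $\pi_{ji}\le L^2/d$ and $\theta_{ik}\ge1/(3L^2)$, we have $\eta_{jik}=\theta_{ik}$. In a local chain, $E[x_i(t)+x_j(t)]\le2e^{-t/(2L)}$, so the expected transmission rate at time $t$ is at most $Ce^{-t/(2L)}/d$. This gives $h_{jik}\le C/d$ and $V_{jik}\le\pi_{ij}\max W_{jik}\le C/d^2$.

For a lower bound, suppose that $x_j=1$ and construct the local chain from independent Poisson clocks. With probability at least $c/d$, all of the following occur:
\begin{itemize}
\item neither the recovery clock of $j$ nor a cutting clock of $\{i,j\}$ rings in $[0,2]$;
\item the recovery clock of $i$ and the reconnecting clock of $\{i,j\}$ ring in $[0,1]$;
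\item the transmission clock from $j$ to $i$ rings in $[1,2]$.
\end{itemize}
On this event $j$ infects $i$ by time $2$. With $F$ defined by \eqref{eq:F} from the given vector $m$, we conclude that
\begin{equation}\label{eq:size}
\frac{cx_j}{d}\le h_{jik}\le\frac{Cx_j}{d}+\frac{Cx_i}{d^2},\qquad cX\le F\le CX.
\end{equation}

The derivative of $e^{-st}\theta_{ik}^{1-b}$ with respect to $s$ has modulus at most $t+L$. Each entry of $K(0)-K(s)$ is therefore at most $Cs/d$. A row has at most $2d$ nonzero entries, so
\begin{equation}\label{eq:Ks}
K(s)m\ge K(0)m-Cs\,m.
\end{equation}
In Steps 2 and 3 we assume that $s\in[0,1]$ and $K(s)m\ge m$. The constants do not depend on $s$, which is fixed at the end of Step 3.

\emph{Step 2: The discarded terms.} We claim that
\begin{equation}\label{eq:loss}
\nabla_if_{ij}-\theta_{ij}^{1-a_{ij}}m_{ij}\ge-\frac Cd(x_j+u_j)-\frac C{d^2}(u_i+1-a_{ij}).
\end{equation}
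If $x_j=1$, this follows from $0\le f_{ij}\le C/d$. If $x_j=0$, then
\[
\nabla_if_{ij}=\sum_{k\in\nb_j\setminus\{i\}}m_{jk}U_{ijk}(a_{ij},a_{jk})+\sum_{k\in\nb_i\setminus\{j\}}m_{ik}V_{jik}(a_{ij},a_{ik}).
\]
In the local chain of $(i,j,k)$, the edge $b$ cannot be cut while $j$ is healthy. Hence $U_{ijk}(a,1)=\theta_{ij}^{1-a}P_{ijk}$ exactly. Together with \eqref{eq:size}, this gives
\begin{align*}
U_{ijk}(a_{ij},a_{jk})&\ge\theta_{ij}^{1-a_{ij}}P_{ijk}-C(1-a_{jk})/d,\\
V_{jik}(a_{ij},a_{ik})&\ge\theta_{ij}^{1-a_{ij}}Q_{jik}-C(2-a_{ij}-a_{ik})/d^2.
\end{align*}
Summing and using $K(s)m\ge m$ proves \eqref{eq:loss}.

Since $r_{li}\le Lx_l/d$ and $\sum_j(1-a_{ij})=du_i$, the first sum in \eqref{eq:drift} is at least $-C(\Gamma_2+\Gamma_1/d)$. By \eqref{eq:size}, the second sum is at most $C\sum_{(j,i,k)}x_k(x_j/d^2+x_i/d^3)\le C(\Gamma_2+\Gamma_1/d)$. Thus, in every state,
\begin{equation}\label{eq:Flower}
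\gen F\ge sF-C(\Gamma_2+\Gamma_1/d).
\end{equation}

\emph{Step 3: A growing function.} The transition rates give
\[
\gen x_j\le-x_j/L+L(\bar Ax)_j,\qquad \gen u_j\le-u_j/L+Lx_j+L(\bar Ax)_j.
\]
Hence $\gen z_j\le2L(\bar Ax)_j$. We also have
\begin{equation}\label{eq:XY}
\gen X\ge-LX,\qquad \gen Y\le-Y/L+2LX.
\end{equation}
For $l\ne j$, the variables $x_l$ and $z_j$ never jump together, so $\gen(x_lz_j)=z_j\gen x_l+x_l\gen z_j$. Summing and using $x\le z$ yields
\begin{equation}\label{eq:chain}
\gen\Gamma_k\le-\Gamma_k/L+3L\,x^\top\bar A^{k+1}z.
\end{equation}

Write $Z=X+Y$. In a sparse state, \eqref{eq:H2} gives $\|\bar A^2x\|_2\le\sqrt{\epsilon X}$ and $\|\bar A^2z\|_2\le2\sqrt{\epsilon Z}$. Also $\|\bar Az\|_2\le\|z\|_2\le2\sqrt Z$. By the Cauchy--Schwarz inequality and the bound on $(\bar A^3)_{ii}$,
\begin{gather*}
x^\top\bar A^2z\le2\sqrt\epsilon\,Z,\qquad x^\top\bar A^3z\le2\sqrt\epsilon\,Z,\\
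x^\top\bar A^3z\le\Gamma_3+2\epsilon X,\qquad x^\top\bar A^4z\le2\epsilon Z.
\end{gather*}
Put $\Gamma=\Gamma_1/d+\Gamma_2+3L^2\Gamma_3$. When we combine the inequalities \eqref{eq:chain}, the terms in $\Gamma_3$ cancel. Using $1/d\le\sqrt\epsilon$ and $\Gamma_1\le2X$, we get in sparse states
\[
\gen\Gamma\le-(\Gamma_2+\Gamma_1/d)/L+C\epsilon Z,\qquad 0\le\Gamma\le C\sqrt\epsilon\,Z.
\]

Now define $H=F-C_1\Gamma-C_2\epsilon Y$. Choose $C_1$ large enough to cancel the last term of \eqref{eq:Flower}. Then use \eqref{eq:XY} to choose $C_2$ large enough to cancel the resulting multiple of $\epsilon Y$. In sparse states,
\[
\gen H\ge sF-C\epsilon X\ge(s-C_3\epsilon)F.
\]
Fix $s=(C_3+1)\epsilon$, which is at most $1$ for small $\epsilon_0$. Choose $C_0$ so that \eqref{eq:super} and \eqref{eq:Ks} give $K(s)m\ge m$. We have shown that, in sparse states,
\begin{equation}\label{eq:H}
\gen H\ge\epsilon H,\qquad F-C\sqrt\epsilon\,(X+Y)\le H\le F.
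\end{equation}

\emph{Step 4: Cut edges disappear faster than the infection.} The function $H$ can be negative when $Y$ is much larger than $X$, so we need further estimates. Let $\gamma=\lceil2L^2\rceil\ge2$, and let $S$ be $d^{-\gamma}$ times the number of ways to choose a node and an ordered list of $\gamma$ distinct cut edges at that node. Then
\[
\sum_j(u_j-\gamma/d)_+^\gamma\le S\le n.
\]
Each list is destroyed at rate at least $\gamma/L\ge2L$. A cut creates at most $2\gamma d^{\gamma-1}$ lists, and cuts occur at total rate at most $LdX$. Thus $\gen S\le-2LS+2\gamma LX$. With \eqref{eq:XY}, this gives in every state
\begin{equation}\label{eq:S}
\gen(S-2\gamma X)\le-2L(S-2\gamma X).
\end{equation}

Consider a sparse state with $S\le3\gamma X$. Interpolating between $\|\bar A^2x\|_1\le X$ and $\|\bar A^2x\|_2\le\sqrt{\epsilon X}$ gives $\|\bar A^2x\|_{\gamma/(\gamma-1)}\le\epsilon^{1/\gamma}X^{1-1/\gamma}$. Since $z_j\le x_j+\gamma/d+(u_j-\gamma/d)_+$, H\"older's inequality yields
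\[
\Gamma_2\le\sqrt\epsilon\,X+\frac\gamma dX+\epsilon^{1/\gamma}X^{1-1/\gamma}S^{1/\gamma}\le C\epsilon^{1/\gamma}X.
\]
Choose $C_4$ so that $C_4F\ge4L^2X$ in every state. For small $\epsilon_0$, \eqref{eq:Flower} and \eqref{eq:XY} show that every sparse state with $S\le3\gamma X$ satisfies
\begin{equation}\label{eq:slow}
\gen F\ge-\frac{F}{2L},\qquad \gen(Y-C_4F)\le-\frac1L(Y-C_4F).
\end{equation}

\emph{Step 5: Concentration.} Each of $X,Y,S,F,H$ changes by at most $C$ when a node flips and by at most $C/d$ when an edge flips, with $C$ depending only on $L$. For $F$, this holds because each summand $m_{ik}h_{jik}$ is at most $C/d^2$, while a node variable occurs in at most $2d^2$ summands and an edge variable in at most $4d$. For $\Gamma_k$, it holds because $\bar A^k$ has row sums at most one. Nodes flip at total rate at most $Ln$, and edges at total rate at most $Ldn$.

Let $J$ be a fixed linear combination of these five functions plus a constant, and fix $\lambda\in\mathbb R$ and $t_*>0$. On $[0,t_*]$, the martingale
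\[
N(t)=e^{-\lambda t}J(t)-J(0)-\int_0^te^{-\lambda t'}(\gen J-\lambda J)(t')\,dt'
\]
has jumps at most $C'$ and predictable quadratic variation at most $C'n$, with $C'$ independent of $n$ and $d$. The Bernstein inequality for martingales with bounded jumps~\cite{vdG} states that, under these two bounds,
\[
\Pr\Bigl(\sup_{t\le t_*}|N(t)|\ge y\Bigr)\le2\exp\Bigl(-\frac{y^2}{2C'(n+y)}\Bigr).
\]
Consequently, for every $\zeta>0$ there is $c'>0$, independent of $n$ and $d$, such that the following holds with probability at least $1-2e^{-c'n}$, simultaneously for all $0\le t'\le t\le t_*$:
\begin{equation}\label{eq:gronwall}
\gen J\le\lambda J\text{ throughout }[t',t]\quad\Longrightarrow\quad J(t)\le e^{\lambda(t-t')}J(t')+\zeta n.
\end{equation}

\emph{Step 6: Return to a macroscopic level.} We may assume that $\xi\le\alpha/(4L^2)$. We shall choose times $1\le t_1\le t_2\le t_*$, and afterwards a sufficiently small $\zeta$, all depending only on $L,\epsilon,\alpha,\xi$. We work on the event that \eqref{eq:gronwall} holds for the six pairs $(J,\lambda)$ given by
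\begin{gather*}
(-X,-L),\qquad(Y-2L^2\xi n,-1/L),\qquad(S-2\gamma X,-2L),\\
(-F,-1/(2L)),\qquad(Y-C_4F,-1/L),\qquad(-H,\epsilon).
\end{gather*}
Let $X(0)\ge\xi n$, and suppose for a contradiction that $X<\xi n$ throughout $[1,t_*]$. By \eqref{eq:XY} and \eqref{eq:S}, on this interval,
\begin{gather*}
X(t)\ge(\xi e^{-Lt}-\zeta)n,\qquad Y(t)\le\bigl(\alpha/2+e^{-(t-1)/L}+\zeta\bigr)n,\\
S(t)\le2\gamma X(t)+(e^{-2Lt}+\zeta)n.
\end{gather*}
Choose $t_1$ with $e^{-(t_1-1)/L}\le\alpha/4$ and $e^{-Lt_1}\le\xi$. If $3\zeta\le\xi e^{-Lt_*}$, then throughout $[t_1,t_*]$ the state is sparse and $S\le3\gamma X$. By \eqref{eq:size}, we also have $F(t_1)\ge\xi_1n$ for some $\xi_1>0$ that does not depend on $t_2$, $t_*$, or $\zeta$.

Choose $t_2$ with $e^{-(t_2-t_1)/(2L)}\le\xi_1/2$, and put $\xi_2=\xi_1e^{-(t_2-t_1)/(2L)}$. By \eqref{eq:slow},
\[
F(t_2)\ge(\xi_2-\zeta)n,\qquad Y(t_2)-C_4F(t_2)\le\bigl(e^{-(t_2-t_1)/L}+\zeta\bigr)n\le(\xi_2/2+\zeta)n.
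\]
For $\zeta\le\xi_2/4$, this gives $Y(t_2)\le(C_4+1)F(t_2)$. Because $C_4$ depends only on $L$, \eqref{eq:H} implies $H(t_2)\ge F(t_2)/2\ge\xi_2n/4$ when $\epsilon_0$ is small in terms of $L$. The drift bound in \eqref{eq:H} now gives
\[
H(t_*)\ge\bigl(e^{\epsilon(t_*-t_2)}\xi_2/4-\zeta\bigr)n.
\]
For $t_*$ large, this contradicts $H\le F\le Cn$.

Thus, from any state with $X\ge\xi n$, the process is again in such a state at some time in $[1,t_*]$, except with probability at most $12e^{-c'n}$. By the strong Markov property, $\Pr(\tau\le k)\le12ke^{-c'n}$ for every positive integer $k$. Taking $k=\lceil e^{c'n/2}\rceil$ completes the proof.

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

Write $C'=C/(1+\omega)$. All $O(\cdot)$ terms below depend only on $\delta,\phi,\psi$. We choose $C$ first and $d_0$ afterwards.

In case (a), $1/T\ge\rho-\kappa+C'/(2\rho)$. By \eqref{eq:R},
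\[
1/R\ge\rho-1+C'/(2\rho)-O(1/\rho),
\]
which exceeds $\rho-1$ for large $C$. Corollary~\ref{cor:homo} applies.

In case (b), we have $(\bar A^3)_{ii}\le2d^{-2}$. Splitting $y\in[0,1]^n$ along $\one$ and its orthogonal complement gives
\[
\|\bar A^2y\|_2^2\le\|y\|_1^2/n+81d^{-2}\|y\|_1.
\]
So \eqref{eq:H2} holds with $\alpha=d^{-2}$ and $\epsilon=82d^{-2}$. Put $g=2\delta/\psi$, and fix $L\ge1$ such that $\delta,\psi\in[1/L,L]$, $\phi\le L$, and $g(\delta+2\phi+\psi)\le L$. The hypothesis on $\beta$ gives $d\beta\ge\delta\ge1/L$.

Suppose first that $d\beta\le L$. Then \eqref{eq:H1} holds, $T=O(1/d)$, and $1/T\le d-\kappa-C'/(2d)$. By \eqref{eq:R},
\[
1/R\le d-1-C'/(2d)+O(1/d).
\]
For large $C$, this gives $(d-1)R\ge1+C_0\epsilon$. Since $K(0)\one=(d-1)R\,\one$, Theorem~\ref{thm:surv} applies with $m=\one/d$.

Since we do not assume monotonicity in $\beta$, we treat $d\beta>L$ directly. Define
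\[
\tilde F=X+\frac gd\sum_i\sum_{j\in\nb_i}x_ia_{ij},\qquad N_{SI}=\sum_i\sum_{j\in\nb_i}x_ia_{ij}(1-x_j),
\]
so that $X\le\tilde F\le(1+g)X$. We have $\gen X=-\delta X+\beta N_{SI}$ and
\[
\gen(x_ia_{ij})\ge\psi x_i-(\delta+2\phi+\psi)x_ia_{ij}.
\]
Therefore
\[
\gen\tilde F\ge\delta X+(\beta-L/d)N_{SI}-L\,x^\top\bar Ax.
\]
If $X\le n/d^2$, then $x^\top\bar Ax\le(d^{-2}+3d^{-1/2})X$. For large $d_0$, it follows that $\gen\tilde F\ge\lambda\tilde F$ in these states, where $\lambda=\delta/(2+2g)$.

Step 5 of Appendix~\ref{app:surv} applies to $(-X,-\delta)$ and $(-\tilde F,\lambda)$, with constants that may now depend on $\beta$ and $d$. Let $\xi\le d^{-2}$ and $X(0)\ge\xi n$. On the event in Step 5, if $X<\xi n$ throughout $[1,t_*]$, then
\[
\tilde F(t_*)\ge\bigl(e^{\lambda(t_*-1)}(\xi e^{-\delta}-\zeta)-\zeta\bigr)n.
\]
For $\zeta=\xi e^{-\delta}/2$ and $t_*$ large, this contradicts $\tilde F\le(1+g)n$. Persistence follows as at the end of Step 6.

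\begin{thebibliography}{99}

\bibitem{Gross} T. Gross, C. J. D. D'Lima, and B. Blasius, Epidemic dynamics on an adaptive network, Phys. Rev. Lett. \textbf{96}, 208701 (2006).

\bibitem{Guo} D. Guo, S. Trajanovski, R. van de Bovenkamp, H. Wang, and P. Van Mieghem, Epidemic threshold and topological structure of susceptible-infectious-susceptible epidemics in adaptive networks, Phys. Rev. E \textbf{88}, 042802 (2013).

\bibitem{OP} M. Ogura and V. M. Preciado, Epidemic processes over adaptive state-dependent networks, arXiv:1602.08456 (2016).

\bibitem{Ganesh} A. Ganesh, L. Massouli\'e, and D. Towsley, The effect of network topology on the spread of epidemics, in \emph{Proc. IEEE INFOCOM} (2005), p.~1455.

\bibitem{OP2} M. Ogura and V. M. Preciado, Second-order moment-closure for tighter epidemic thresholds, arXiv:1706.08602 (2017).

\bibitem{MPO} N. Masuda, V. M. Preciado, and M. Ogura, Analysis of the susceptible-infected-susceptible epidemic dynamics in networks via the non-backtracking matrix, arXiv:1906.04269 (2019).

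\bibitem{Mata} A. S. Mata and S. C. Ferreira, Pair quenched mean-field theory for the susceptible-infected-susceptible model on complex networks, EPL \textbf{103}, 48003 (2013).

\bibitem{CM} G. Cantwell and C. Moore, Threshold and quasi-stationary distribution for the SIS model on networks, arXiv:2509.11706 (2025).

\bibitem{CSW} S. Chatterjee, D. Sivakoff, and M. Wascher, The effect of avoiding known infected neighbors on the persistence of a recurring infection process, arXiv:1811.00627 (2018).

\bibitem{FMO} J. Fernley, P. M\"orters, and M. Ortgiese, The contact process on a graph adapting to the infection, arXiv:2312.06251 (2023).

\bibitem{HW} A. Heeszel and M. Wascher, Epidemics with avoidance and isolation on $\mathbb Z^d$, arXiv:2609.03359 (2026).

\bibitem{Friedrich} T. Friedrich, A. G\"obel, N. Klodt, M. S. Krejca, and M. Pappik, Analysis of the survival time of the SIRS process via expansion, arXiv:2205.02653 (2022).

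\bibitem{Friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. \textbf{195}, no.~910 (2008).

\bibitem{Wormald} N. C. Wormald, Models of random regular graphs, in \emph{Surveys in Combinatorics, 1999} (Cambridge University Press, 1999), p.~239.

\bibitem{Pemantle} R. Pemantle, The contact process on trees, Ann. Probab. \textbf{20}, 2089 (1992).

\bibitem{vdG} S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, Ann. Statist. \textbf{23}, 1779 (1995).

\end{thebibliography}

\end{document}
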